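\documentclass[12pt, leqno]{article}
\usepackage{amsmath,amsfonts,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\El}{\operatorname{El}}
\newcommand{\pf}{{\it Proof: }}
\newcommand{\eof}{\hfill {\it Q.E.D.} \vspace*{0.3cm}}

\title{Time-Inconsistent Mean--Variance Problems with Coupled Risk Tolerances: Spectral Characterization and a Critical Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

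\begin{document}
\maketitle

\begin{abstract}
We study $n$ mean--variance investors whose vector of risk tolerances is an affine function $\mu_1x+\mu_2$ of their current wealths. They trade in a complete Brownian market with a bounded random risk premium and a bounded, deterministic, nonnegative interest rate. We prove that the open-loop equilibrium exists and is unique in every such market, for all initial wealths and all $\mu_2$, if and only if the eigenvalues of $\mu_1$ lie in a planar set described by a curvature inequality. The size of this set is governed by the blow-up point $\mu^*$ of an ordinary differential equation; numerically, $\mu^*\approx13.6$. For $n\ge2$ and $\mu>0$, the existence and uniqueness theorem of Hu, Jin and Zhou extends from $\mu_1=\mu I$ to all nearby matrices exactly when $\mu<\mu^*$. For a single investor with risk tolerance $\mu x$, we compute the infimum over all markets of the elasticity of expected terminal wealth with respect to $\mu$. It is finite exactly when $\mu<\mu^*$.
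\end{abstract}

{\bf AMS subject.} 91G10, 93E20, 60H10

\section{Introduction}

A mean--variance investor who reconsiders her plan will generally want to change it. Following Strotz \cite{Strotz}, one therefore looks for an equilibrium among her successive selves. Basak and Chabakauri \cite{BC} do so for a constant risk aversion, and Bj\"ork, Murgoci and Zhou \cite{BMZ} for a risk aversion that depends on wealth.

Hu, Jin and Zhou \cite{HJZ12} introduce open-loop equilibria for a general linear--quadratic (LQ) problem, and in \cite{HJZ} they characterize them. They also show that an investor with risk tolerance $\mu_1x+\mu_2$, $\mu_1\ge0$, has exactly one equilibrium in every complete market with a deterministic interest rate and a bounded random risk premium. Neither the horizon nor $\mu_1$ has to be small. Wang \cite{Wang} gives a simpler proof of uniqueness, and also treats random interest rates under constant risk aversion. Mean--variance games with several investors are studied by Liang, Xiong and Yang \cite{LXY} and by Shao, Xu and Zhang \cite{SXZ}. Closest to our model is the mean-field game of Cheng, Liang, Wang and Yu \cite{CLWY}, where risk aversion depends on the performance of peers and the market coefficients are deterministic.

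In the general problem of \cite{HJZ} the coefficient $\mu_1$ is a {\it matrix}, while both uniqueness theorems there concern a scalar state. A matrix has a simple meaning in portfolio selection: the risk tolerance of each investor responds to the wealth of the others. We ask which matrices give a unique equilibrium in {\it every} market. In particular, does the theorem of \cite{HJZ} survive an arbitrarily weak interaction between identical investors? We have not found this question in the literature. Deterministic markets give no hint of a difficulty, because there every matrix without negative eigenvalues yields a unique equilibrium.

We answer the question for markets with a bounded risk premium and a deterministic, nonnegative interest rate. The necessary and sufficient condition is that the eigenvalues of $\mu_1$ belong to a set $\Sigma\subset\CC$ defined by plane geometry (Theorem \ref{main}). A non-real eigenvalue outside $\Sigma$ leads both to non-existence and to infinite-dimensional families of equilibria, in markets with one stock whose risk premium takes only the values $0$ and $1$. The set $\Sigma$ contains $[0,\infty)$, but its non-real part is bounded. The exact radius of that part is the point $\mu^*$ at which the solution of
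\begin{equation}\label{ode}
(xF(x))'=F(x)^2+\frac{x}{2(1+F(x))},\qquad F(0)=0,
\end{equation}
blows up. As a consequence, for $n\ge2$ and $\mu>0$, existence and uniqueness in all markets persist near $\mu I$ if and only if $\mu<\mu^*$ (Corollary \ref{cor}). Numerical integration gives $\mu^*\approx13.6$; no proof uses this value.

The same constant is present in the scalar model of \cite{HJZ}. For $\mu<\mu^*$ the elasticity of the expected terminal wealth with respect to $\mu$ is bounded uniformly over all markets and horizons, and we find its best lower bound. For $\mu>\mu^*$ it can be negative and exponentially large in the horizon (Theorem \ref{sens}).

Our analysis rests on a complex-valued backward stochastic differential equation (BSDE) of Burgers type, and it borrows several ideas. The squared distance is used to prove invariance for BSDEs by Buckdahn, Quincampoix and R\u{a}\c{s}canu \cite{BQR}. The link between tangential diffusions and curvature comes from Soner and Touzi \cite{ST}; Larsson and Ruf \cite{LR} apply it in finance. Pol\'a\v{c}ik and \v{S}ver\'ak \cite{PS} obtain singularities of the complex Burgers equation from zeros of caloric functions, and we use a zero of a complex martingale in the same way. Section \ref{sec-one} follows the special function method of Burkholder \cite{Burk}. Finally, Frei and dos Reis \cite{FR} showed earlier that interacting investors with exponential utilities may have no equilibrium.

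Section \ref{sec-form} sets up the model and defines $\Sigma$. Section \ref{sec-suff} proves sufficiency, and Section \ref{sec-const} relates $\Sigma$ to $\mu^*$. The counterexamples and the main theorem are in Section \ref{sec-nec}. Section \ref{sec-one} treats a single investor, and Section \ref{sec-concl} contains closing remarks. Two computations are given in the appendices.

\section{Problem Formulation}\label{sec-form}

A {\it market} consists of a horizon $T>0$, a Brownian motion $W$ of some dimension $d$ with its augmented filtration $(\cF_t)$, a bounded deterministic interest rate $r\ge0$, and a bounded progressively measurable risk premium $\theta$ with values in $\R^d$. We call it a {\it switching market} if $d=1$, $r=0$ and $\theta$ takes values in $\{0,1\}$.

We write $\E_t=\E[\cdot|\cF_t]$, and $\HH$ for the open upper half-plane. A prime on a vector or matrix denotes the transpose, without conjugation. The space $\cS^p$ consists of the continuous adapted processes with $\E\sup_t|X_t|^p<\infty$, and $\cS=\bigcap_{p<\infty}\cS^p$. The space of square-integrable progressively measurable processes is $L^2_\cF$.

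A strategy is a process $u\in L^2_\cF$ with values in $\R^{d\times n}$, whose $j$th column belongs to investor $j$. The vector of wealths satisfies
\begin{equation}\label{wealth}
dX_t=(r_tX_t+u_t'\theta_t)dt+u_t'dW_t,\qquad X_0=x_0\in\R^n.
\end{equation}
Given $\mu_1\in\R^{n\times n}$ and $\mu_2\in\R^n$, the cost at time $t$ in state $x_t$ is
$$
J(t,x_t;u)=\sum_{j=1}^n\Big(\frac12{\rm Var}_t(X^j_T)-(\mu_1x_t+\mu_2)_j\,\E_t[X^j_T]\Big).
$$
As in \cite{HJZ}, a strategy $u$ with wealth $X$ is an {\it equilibrium} if
$$
\liminf_{\varepsilon\downarrow0}\frac{J(t,X_t;u+v{\mathbf 1}_{[t,t+\varepsilon)})-J(t,X_t;u)}{\varepsilon}\ge0
$$
for all $t<T$ and all square-integrable $\cF_t$-measurable $v$. Given $x_t$, the $j$th summand of $J$ involves only the $j$th column of $u$. So this is the same as an equilibrium among all the selves of all $n$ investors.

\begin{definition}
The matrix $\mu_1$ is universally well-posed if there is exactly one equilibrium for every market, every $\mu_2$ and every $x_0$.
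\end{definition}

Our model is a case of the LQ problem in \cite{HJZ}. For it, \cite[Theorem 3.5]{HJZ} states that $u$ is an equilibrium if and only if $\theta_tp(t;t)'+k(t)=0$ a.e., a.s., where
$$
dp(s;t)=-r_sp(s;t)ds+k(s)'dW_s,\qquad p(T;t)=X_T-\E_tX_T-\mu_1X_t-\mu_2 .
$$
With $Y_t=\E_tX_T$ we have $p(s;t)=e^{\int_s^Tr}(Y_s-Y_t-\mu_1X_t-\mu_2)$. The condition therefore reads as follows.

\begin{proposition}[\cite{HJZ}]\label{char}
A strategy $u$ with wealth $X$ is an equilibrium if and only if some $Y\in\cS^2$ satisfies
\begin{equation}\label{Y}
dY_t=(\mu_1X_t+\mu_2)\,\theta_t'dW_t,\qquad Y_T=X_T.
\end{equation}
\end{proposition}

Let $K\subset\CC$ be closed and convex with nonempty interior. We traverse $\partial K$ by arc length, keeping $K$ on the right. The tangent is then $e^{i\psi}$ with $\psi$ nonincreasing, the outer normal is $\nu=ie^{i\psi}$, and the curvature $\kappa=-\psi'$ exists almost everywhere.

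\begin{definition}
A trap is a compact convex set $K$ with nonempty interior such that $0\in K\subset\HH\cup[0,\infty)$ and
\begin{equation}\label{curv}
(\im p)^2\le2\kappa\,\re(\bar\nu p^2)\qquad\mbox{for almost every }p\in\partial K\cap\HH.
\end{equation}
The set $\Sigma$ is the union of $[0,\infty)$, all traps, and their complex conjugates.
\end{definition}

\section{Sufficient Condition of Well-Posedness}\label{sec-suff}

To $\lambda\in\CC$ we associate the complex BSDE
\begin{equation}\label{ric}
dw_t=\big[r_tw_t+|\theta_t|^2w_t^2+(1-w_t)\theta_t'z_t\big]dt+z_t'dW_t,\qquad w_T=\lambda .
\end{equation}
For $n=1$ and $\lambda=\mu_1$, the process $w$ is the ratio $\Gamma^{(1)}/M$ of \cite[Section 5]{HJZ}. A solution is called {\it bounded} if $w$ is bounded; of $z$ we only require $\int|z|^2dt<\infty$ a.s.

We shall often use the following fact about linear equations. Let $a$ and $b$ be complex progressively measurable processes such that $b$ is bounded and $\int_0^T|a|dt$ has all exponential moments. Define $\Gamma$ by $d\Gamma=-\Gamma(a\,dt+b'dW)$, $\Gamma_0=1$. Then $\Gamma$ and $1/\Gamma$ lie in $\cS$. For $y\in\cS^2$,
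\begin{equation}\label{lin}
dy=(ay+b'\zeta)dt+\zeta'dW\quad\Longrightarrow\quad y_t=\E_t[y_T\Gamma_T/\Gamma_t],
\end{equation}
since $\Gamma y$ is a local martingale with an integrable supremum.

\begin{lemma}\label{basic}
Fix a market.
\begin{itemize}
\item[(i)] For a bounded solution, $\|z\|^2:=\sup_\tau\|\E_\tau\int_\tau^T|z|^2dt\|_\infty$ is finite, the supremum being over stopping times. Moreover, $\int|z|^2dt$ has all moments and $\int|z|dt$ has all exponential moments.
\item[(ii)] There is at most one bounded solution. If $\lambda\ne0$, it never vanishes. If $\lambda\in\HH$, it stays in $\HH$. If $\lambda>0$, it stays in $(0,\lambda]$.
\item[(iii)] For each $B$ there is $h>0$ such that, on any interval of length at most $h$, the equation has a bounded solution for every random terminal value bounded by $B$.
\end{itemize}
Parts (i) and (ii) also hold for solutions on a subinterval $[t_0,T]$.
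\end{lemma}
\pf (i) It\^o's formula for $|w|^2$ gives, after localization, $\E_\tau\int|z|^2\le C+C\E_\tau\int|z|$. Hence $\|z\|<\infty$. By the John--Nirenberg inequality \cite[Theorem 2.2]{Kaz}, $\E\exp(\varepsilon\int|z|^2)<\infty$ for some $\varepsilon>0$. It remains to note that $c|z|\le\varepsilon|z|^2+c^2/(4\varepsilon)$.

(ii) If $(\tilde w,\tilde z)$ is a bounded solution with terminal value $\tilde\lambda$, then (\ref{lin}) applies to $y=w-\tilde w$ with
\begin{equation}\label{diff}
a=r+(w+\tilde w)|\theta|^2-\theta'z,\qquad b=(1-\tilde w)\theta .
\end{equation}
This gives uniqueness. In particular $w$ is real when $\lambda$ is real. In that case apply (\ref{lin}) to $y=w$ with $a=r+w|\theta|^2$ and $b=(1-w)\theta$. It shows that $w$ has the sign of $\lambda$. If $\lambda>0$, then $a\ge0$ and so $w\le\lambda$. Finally, (\ref{lin}) applies to $y=\im w$ with the real coefficients $a=r+2|\theta|^2\re w-\theta'\re z$ and $b=(1-\re w)\theta$. So $\im w$ has the sign of $\im\lambda$.

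(iii) Use the norm $\|w\|_\infty+\|z\|$. A BSDE with a given drift $G$ and a terminal value bounded by $B$ has a solution of norm at most $3(B+N)$, where $N=\sup_\tau\|\E_\tau\int_\tau|G|dt\|_\infty$. On an interval of length $h\le1$ we have $\E_\tau\int_\tau|z|dt\le\sqrt h\|z\|$. Thus, on the ball of radius $3B+3$, the drift of (\ref{ric}) has $N\le C_B\sqrt h$, and the difference of two drifts has $N$ at most $C_B\sqrt h$ times the distance between their arguments. For small $h$ the Picard map is a contraction of this ball.
\eof

\begin{proposition}\label{decouple}
Suppose that, in a given market, (\ref{ric}) has a bounded solution for each eigenvalue $\lambda$ of $\mu_1$. Then there is exactly one equilibrium for every $x_0$ and $\mu_2$.
\end{proposition}
\pf Consider first the scalar complex system
\begin{equation}\label{scalar}
\left\{\begin{array}{ll}
dX=(rX+\theta'u)dt+u'dW,&X_0=x,\\
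dY=(\lambda X+g)\theta'dW,&Y_T=X_T,
\end{array}\right.
\end{equation}
with $g\in\cS$ and unknowns $X,Y\in\cS^2$, $u\in L^2_\cF$. Put $(m,\zeta)=(w,z)/\lambda$. If $\lambda=0$, put $m_t=e^{-\int_t^Tr}$ and $\zeta=0$. In both cases $w=\lambda m$, $m_T=1$, $m_0\neq0$ and
$$dm=\big[rm+wm|\theta|^2+(1-w)\theta'\zeta\big]dt+\zeta'dW.$$
Set
$$
\Delta=X-mY,\qquad\rho=u-Y\zeta-m(\lambda X+g)\theta,\qquad c=m|\theta|^2-\theta'\zeta .
$$
By It\^o's formula, (\ref{scalar}) is equivalent to
$$
\left\{\begin{array}{ll}
d\Delta=[(r+\lambda c)\Delta+\theta'\rho+cg]dt+\rho'dW,&\Delta_T=0,\\
dY=(wY+\lambda\Delta+g)\theta'dW,&Y_0=(x-\Delta_0)/m_0 .
\end{array}\right.
$$
If $g=0$, then (\ref{lin}) and Lemma \ref{basic}(i) give $\Delta=0$, so that
\begin{equation}\label{ratio}
\lambda X_t=w_tY_t .
\end{equation}
If also $x=0$, then $Y$, $X$ and $u$ vanish. This proves uniqueness.

For existence, take $\Gamma$ as in (\ref{lin}) with $a=r+\lambda c$ and $b=\theta$, and let $\Delta_t=-\Gamma_t^{-1}\E_t\int_t^T\Gamma cg\,ds$. Then $\Delta\in\cS$. Martingale representation provides $\rho$, and $\int|\rho|^2dt$ has all moments. Since $w\theta$ is bounded, the equation for $Y$ has a solution in $\cS$. The resulting $X$ lies in $\cS$, and $u\in L^2_\cF$.

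Now make $\mu_1$ upper triangular by a complex change of basis. Then (\ref{wealth})--(\ref{Y}) becomes $n$ systems of the form (\ref{scalar}), in which $g$ is an affine function of the later components of $X$. Solving them from the last to the first gives a unique complex solution. It is real, because its conjugate is also a solution. Proposition \ref{char} completes the proof.
\eof

The proof shows that, for $g=0$, (\ref{ratio}) holds on any interval $[t_0,T]$ on which (\ref{ric}) has a bounded solution.

If $\theta$ is deterministic and $\lambda\ne0$, we may take $z=0$ and $1/w_t=a_t/\lambda+b_t$, with deterministic $a_t\ge1$ and $b_t\ge0$. So only negative eigenvalues can cause a failure in such markets. For random $\theta$ we need an a priori bound, and traps provide one.

\begin{proposition}\label{inv}
If $\lambda$ lies in a trap $K$, then in every market (\ref{ric}) has a bounded solution, and $w$ takes its values in $K$.
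\end{proposition}
\pf Let $\Psi=\frac12{\rm dist}(\cdot,K)^2$, a convex function on $\CC=\R^2$ with Lipschitz gradient. Appendix A shows that for each $B$ there is $C$ such that, for almost every $w$ with $|w|\le B$ and all $\zeta\in\CC$,
\begin{equation}\label{psi}
\tfrac12D^2\Psi(w)[\zeta,\zeta]+D\Psi(w)[w^2+(1-w)\zeta]\ge-C(1+|\zeta|)\Psi(w).
\end{equation}
Fix values of $r$, $\theta$ and $z$, and put
$$
{\mathcal L}\Psi(w)=\tfrac12\sum_{j}D^2\Psi(w)[z^j,z^j]+D\Psi(w)\big[rw+|\theta|^2w^2+(1-w)\theta'z\big].
$$
Since $0\in K$, we have $D\Psi(w)[rw]\ge0$. If $\theta\ne0$, the sum over $j$ is at least $|\theta|^2D^2\Psi[\zeta,\zeta]$ with $\zeta=\theta'z/|\theta|^2$. Hence ${\mathcal L}\Psi\ge-C(1+|z|)\Psi$ a.e., and this is clear if $\theta=0$. On bounded sets the drift is Lipschitz in $w$ with constant $C(1+|z|)$. So the mollification $\Psi_\varepsilon$ at scale $\varepsilon$ satisfies ${\mathcal L}\Psi_\varepsilon\ge-C(1+|z|)(\Psi_\varepsilon+\varepsilon)$ at every point of a given bounded set.

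Let $(w,z)$ be a bounded solution on some $[t_0,T]$. Apply It\^o's formula to $\Psi_\varepsilon(w)$ and let $\varepsilon\downarrow0$. As $\Psi(w_T)=0$,
$$
\Psi(w_t)\le C\,\E_t\int_t^T(1+|z_s|)\Psi(w_s)ds .
$$
Choose $h$ with $C(h+\sqrt h\|z\|)<1$. Taking essential suprema shows that $\Psi(w)=0$ on $[T-h,T]$, then on $[T-2h,T-h]$, and so on. Thus $w\in K$ on $[t_0,T]$. Lemma \ref{basic}(iii), with $B=\max_K|p|$, now extends the solution to $[0,T]$ in steps of fixed length.
\eof

\begin{theorem}\label{suff}
If all eigenvalues of $\mu_1$ lie in $\Sigma$, then $\mu_1$ is universally well-posed.
\end{theorem}
\pf For $\lambda=0$ take $w=0$. For $\lambda>0$ a bounded solution exists by Lemma \ref{basic}(ii) and (iii). The other points of $\Sigma$ are covered by Proposition \ref{inv} and conjugation. Now apply Proposition \ref{decouple}.
\eof

\section{The Critical Constant and the Size of Traps}\label{sec-const}

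This section is deterministic. The next lemma is proved in Appendix B.

\begin{lemma}\label{F}
Equation (\ref{ode}) has a unique maximal continuous solution $F$. Its domain is $[0,\mu^*)$ with $4<\mu^*<\infty$. We have $F'>0$, $F'(0)=1/4$ and $F(\mu^*-)=\infty$. Moreover, $F(x)\le x/4$ whenever $F(x)\le1$.
\end{lemma}

For $0<x<\mu^*$ define
$$
f(x)=x\exp\Big(-\int_0^x\frac{F(s)}sds\Big),\qquad Z(x)=2x(1+F(x)).
$$
Differentiating and using (\ref{ode}), we find
\begin{equation}\label{f}
xf'=(1-F)f,\qquad f''=-f/Z,\qquad 2xf-x^2f'=Zf/2 .
\end{equation}
So $f$ is concave. Since $0<f\le x$, both $f''$ and $f'$ are bounded. The first identity then forces $f(\mu^*-)=0$. We put $f(0)=f(\mu^*)=0$.

\begin{proposition}\label{inner}
The set $\Sigma$ contains the disc $|\lambda-2|\le2$ and an open neighbourhood in $\CC$ of the interval $(0,\mu^*)$.
\end{proposition}
\pf On the upper half of the circle, $\nu=e^{i\phi}$, $p=2(1+\nu)$ and $\kappa=1/2$. Then (\ref{curv}) reads $4\sin^2\phi\le8(1+\cos\phi)$, which is true. So the upper half-disc is a trap.

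Next let $c>1$, $g(x)=f(cx)$ and
$$K=\{x+iy:\ 0\le x\le\mu^*/c,\ 0\le y\le\varepsilon g(x)\}.$$
For this set (\ref{curv}) becomes
$$
g^2(1+\varepsilon^2g'^2)^2\le-2g''\,(2xg-x^2g'+\varepsilon^2g'g^2).
$$
By (\ref{f}) and $g\le cx$, the right side equals
$$
cg^2\Big(1+\frac{\varepsilon^2g'g}{x(1+F(cx))}\Big)\ge cg^2\big(1-c\,\varepsilon^2\sup|g'|\big).
$$
So $K$ is a trap for small $\varepsilon$. Together with its conjugate it is a neighbourhood of $(0,\mu^*/c)$.
\eof

The converse bound has to hold for all traps, not only thin ones. For later use we prove it without assuming boundedness.

\begin{proposition}\label{outer}
Let $K$ be a closed convex set with nonempty interior that satisfies $0\in K\subset\HH\cup[0,\infty)$ and (\ref{curv}). Then $|p|<\mu^*$ for all $p\in K\cap\HH$. In particular, $K$ is a trap.
\end{proposition}
\pf Follow $\partial K$ from $0$. Since $K$ contains no negative number, the boundary enters $\HH$ at once. Let $p(s)=\varrho e^{i\alpha}$, $0<s<s_*\le\infty$, be the arc up to its first return to the real axis. Put $\beta=\alpha-\psi$, with $\psi$ right-continuous and $\beta(0+)=0$. Since $0\in K$, we have $\varrho\sin\beta=\re(\bar\nu p)\ge0$. The jumps of $\beta$ are smaller than $\pi$, so $\beta\in[0,\pi]$. Almost everywhere,
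\begin{equation}\label{polar}
\varrho'=\cos\beta,\quad\alpha'=-\frac{\sin\beta}\varrho,\quad\beta'=\kappa-\frac{\sin\beta}\varrho,\quad\sin^2\alpha\le2\kappa\sin(\alpha+\beta),
\end{equation}
the last relation being (\ref{curv}). Hence $\kappa>0$ and $\alpha+\beta<\pi$ a.e. Also $\beta>0$, for otherwise $\partial K$ would contain the segment $[0,p]$.

Let $\xi=F^{-1}:[0,\infty)\to[0,\mu^*)$. By (\ref{ode}) and Lemma \ref{F},
\begin{equation}\label{xi}
\frac1{\xi'(q)}=\frac1{2(1+q)}+\frac{q^2-q}{\xi(q)},\qquad\xi(q)\ge4q\ \mbox{ for }q\le1.
\end{equation}
Along the arc define
$$
q=\frac{\sin(\beta\wedge\frac\pi2)}{\sin\alpha},\qquad G=\xi(q)-\varrho .
$$
We claim that there is a constant $C$ such that
\begin{equation}\label{G}
G'\ge CG\qquad\mbox{a.e. on }\{G<0\}.
\end{equation}

If $\beta\ge\pi/2$, then $\alpha<\pi/2$. So $q'\ge0$ and $\varrho'\le0$, and $G'\ge0$.

If $\beta<\pi/2$, put $b=\cos\beta$ and $c=\cos\alpha/\cos\beta$. Then $\sin(\alpha+\beta)=b(1+qc)\sin\alpha$, and (\ref{polar}) gives
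\begin{equation}\label{q}
q'=b\Big[\frac\kappa{\sin\alpha}+\frac{cq^2-q}\varrho\Big]\ge b\Big[\frac1{2b(1+qc)}+\frac{cq^2-q}\varrho\Big].
\end{equation}
The key estimate is
\begin{equation}\label{key}
\frac1{2b(1+qc)}+\frac{cq^2-q}{\xi(q)}\ge\frac1{\xi'(q)} .
\end{equation}
Suppose $q\ge1$. Since $\alpha+\beta<\pi$, we have $\beta\ge\alpha$, and so $c\ge1$. Also $b(1+qc)=\cos\beta+q\cos\alpha\le1+q$. Thus (\ref{key}) follows from (\ref{xi}) term by term. Suppose $q<1$. Then $|c|<1$ and $b^2(1-q^2c^2)=1-q^2$, whence
$$
\frac{1+q}{b(1+qc)}=\sqrt{\frac{(1+q)(1-qc)}{(1-q)(1+qc)}}=\exp\int_{qc}^q\frac{dt}{1-t^2}\ge1+q(1-c).
$$
By (\ref{xi}), the left side of (\ref{key}) minus the right side is at least
$$
q(1-c)\Big[\frac1{2(1+q)}-\frac q{\xi(q)}\Big]\ge0 .
$$
This proves (\ref{key}). Combining it with (\ref{q}), we get
$$
G'=\xi'(q)q'-b\ge\frac{\xi'(q)\,b\,(cq^2-q)}{\varrho\,\xi(q)}\,G .
$$
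Let $G<0$. If $q<1$, the right side is nonnegative. If $q\ge1$, then $0\le b(cq^2-q)\le q^2$ and $\varrho>\xi(q)\ge4$, while $q^2\xi'(q)$ is bounded on $[1,\infty)$ by (\ref{xi}). So (\ref{G}) holds.

Now $G$ is a $C^1$ function of $(\varrho,\alpha,\beta)$ that is nondecreasing in $\beta$. The functions $\varrho$ and $\alpha$ are locally Lipschitz, and $\beta-\alpha$ is nondecreasing. Hence $N=e^{-Cs}\min(G,0)$ is locally the sum of a Lipschitz function and a nondecreasing one. By (\ref{G}), $N'\ge0$ a.e., so $N$ is nondecreasing. As $G\ge-\varrho$, we have $N(0+)=0$. Therefore $G\ge0$, and $\varrho\le\xi(q)<\mu^*$ on the whole arc.

Being bounded and convex, the arc has finite length, and so it returns to the real axis. Together with a real segment, possibly a single point, it forms all of $\partial K$. Every point of $K\cap\HH$ lies on the arc or is interior to $K$, and the result follows.
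\eof

\section{Necessary and Sufficient Condition of Well-Posedness}\label{sec-nec}

We now construct markets by running (\ref{ric}) forward in time. Fix $\lambda\in\HH$. Let $\cR$ be the set of initial values $w_0$ of bounded solutions of (\ref{ric}) over all switching markets, and let $K$ be its closure. Then $\lambda\in\cR\subset\HH$.

\begin{lemma}\label{concat}
The set $\cR$ is convex. Let $\eta$ be an $\cF_{t_1}$-measurable variable with values in a compact subset of the interior of $K$. Then, with $d=1$ and $r=0$, there are $T>t_1$, a $\{0,1\}$-valued $\theta$ on $[t_1,T]$, and a bounded solution of (\ref{ric}) on $[t_1,T]$ with $w_{t_1}=\eta$.
\end{lemma}
\pf Suppose first that $\eta=\sum_{j=1}^Na_jp_j$ with fixed $p_j\in\cR$ and $\cF_{t_1}$-measurable convex weights $a_j$. Use $W_{t_1+1}-W_{t_1}$ to draw an index $\jmath$ with conditional law $(a_j)$. On $[t_1,t_1+1]$ set $\theta=0$ and $w_t=\E_t[p_\jmath]$. Afterwards use the market and the solution belonging to $p_\jmath$, driven by $W_{t_1+1+\cdot}-W_{t_1+1}$. The $N$ horizons can be made equal by appending periods with $\theta=0$. This is the required solution.

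For constant $\eta$ the construction shows that $\cR$ is convex. So $K$ and $\cR$ have the same interior, and each compact subset of it lies in the convex hull of finitely many points of $\cR$.
\eof

Prefixing a period of length $t$ with $\theta=1$ and $z=0$ shows that
\begin{equation}\label{flow}
p\in\cR,\ t\ge0\quad\Longrightarrow\quad(p^{-1}+t)^{-1}\in\cR .
\end{equation}
For $p=\lambda$ these points form a circular arc that ends at $0$. Hence $K$ contains $0$ and has nonempty interior.

\begin{lemma}\label{Kcurv}
The set $K$ satisfies (\ref{curv}).
\end{lemma}
\pf Let $p\in\partial K\cap\HH$ be a point where $\kappa$ exists. Put $y=\im p$ and $P=\re(\bar\nu p^2)$, and suppose that $y^2>2\kappa P$. Choose $k>\kappa$ with $y^2>2kP$. Set
$$
s=-\frac yk,\qquad o=p-\frac\nu k,\qquad H(w)=|w-o|-\frac1k,\qquad e(w)=\frac{w-o}{|w-o|},
$$
$$
D(w)=\frac{s^2}{2|w-o|}+s\im w+\re\big(\overline{e(w)}\,w^2\big).
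$$
Then $D(p)=P-y^2/(2k)<0$. The circle $\{H=0\}$ is tangent to $\partial K$ at $p$ and has larger curvature. So there are $\gamma>0$ and a small closed disc $U$ centred at $p$, with $o\notin U$, such that $D\le-\gamma$ on $U$ and $(\{H\le0\}\cap U)\setminus\{p\}$ lies in the interior of $K$.

Start from $w_0=p+\varepsilon\nu$ and solve the equation in (\ref{ric}) forward with $\theta=1$ and $z=is\,e(w)$. Let $\tau$ be the minimum of $1$ and the hitting time of $\partial U$, and put $\theta=z=0$ on $(\tau,1]$. The noise is tangent to the level circles of $H$, and It\^o's formula gives $dH(w_t)=D(w_t)dt$ on $[0,\tau]$. Hence $w_1$ lies in
$$
\{w\in\partial U:H\le\varepsilon\}\cup\{w\in U:H\le\varepsilon-\gamma\}.
$$
For small $\varepsilon$ this is a compact subset of the interior of $K$. By Lemma \ref{concat}, $p+\varepsilon\nu\in\cR$. This is impossible, since $\nu$ is an outer normal.
\eof

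\begin{proposition}\label{all}
If $\lambda\in\HH\setminus\Sigma$, then $K$ is the closed upper half-plane.
\end{proposition}
\pf The set $K$ contains $\lambda$, so it is not a trap. By Lemma \ref{Kcurv} and Proposition \ref{outer}, it contains a negative number. Thus there are $p_j\in\cR$ with $p_j^{-1}=-a_j-i\varepsilon_j$, where $a_j\to a>0$ and $0<\varepsilon_j\to0$. Fix $\sigma\in\R$. For large $j$, (\ref{flow}) with $t=a_j+\sigma\varepsilon_j$ gives $\varepsilon_j^{-1}(\sigma-i)^{-1}\in\cR$. As $K$ is convex and contains $0$, it contains the ray through $(\sigma-i)^{-1}$. These rays cover $\HH$.
\eof

It remains to pass from arbitrarily large values of $w$ to an actual singularity within one market.

\begin{proposition}\label{sing}
Let $\lambda\in\HH\setminus\Sigma$, $d=1$ and $r=0$. There are $T>1$ and a $\{0,1\}$-valued $\theta$ on $[1,T]$ with the following properties.
\begin{itemize}
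\item[(i)] Equation (\ref{ric}) has a solution on $(1,T]$ that is bounded on each $[1+\varepsilon,T]$, and $1/w_t\to0$ a.s. as $t\downarrow1$.
\item[(ii)] System (\ref{scalar}) with $g=0$ has a square-integrable solution $(\hat X,\hat Y,\hat u)$ on $[1,T]$ with $\hat X_1=1$ and $\hat Y_1=0$.
\end{itemize}
\end{proposition}
\pf Let $\tau=2\wedge\inf\{t\ge1:|W_t-W_1|=1\}$. On $[1,2]$ put $\theta={\mathbf 1}_{[1,\tau]}$ and
$$
S_t=e^{2(W_{t\wedge\tau}-W_1)},\qquad A_t=\int_1^{t\wedge\tau}S_sds,
$$
$$
Y=(S-2A-1)+i(S^2-8SA+8A^2-1),\qquad V=2S+i(4S^2-16SA).
$$
The polynomials in $Y$ are the familiar martingales of a squared planar Bessel process, read in the clock $A$. Up to $\tau$ we have $dS=2S(dt+dW)$ and $dA=S\,dt$. It\^o's formula gives
\begin{equation}\label{YV}
dY=V\theta\,dW,\qquad dV=v(\theta\,dt+dW),
\end{equation}
with $v=\theta[4S+i(16S^2-32SA)]$. Moreover, $Y_1=0$, $V_1=2+4i$, and
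$$
\im(V\bar Y)=2S\big[(S-2A-1)^2+4A^2+4A\big].
$$
For $t\in[1+\varepsilon,2]$, either $A_t\ge\varepsilon e^{-2}$ or $S_t=e^{\pm2}$. So $(S_t,A_t)$ stays in a compact subset of $(0,\infty)\times[0,\infty)$ that avoids $(1,0)$. Consequently $w=V/Y$ stays in a compact subset of $\HH$ on $[1+\varepsilon,2]$. By (\ref{YV}), it solves the equation in (\ref{ric}) with $z=v/Y-\theta w^2$. Clearly $1/w_t\to0$ as $t\downarrow1$.

By Proposition \ref{all} and Lemma \ref{concat}, we can continue $\theta$ and $w$ to an interval $[2,T]$ so that $w$ is bounded there and $w_T=\lambda$. This proves (i).

On $[2,T]$ define $Y$ by $dY=wY\theta\,dW$, and let $V=wY$. Then (\ref{YV}) still holds, now with $v=Y(z+\theta w^2)$, which is in $L^2_\cF$ by Lemma \ref{basic}(i). Since $V_T=\lambda Y_T$, the triple $(V,\lambda Y,v)/V_1$ satisfies (ii).
\eof

We can now state and prove the main result.

\begin{theorem}\label{main}
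A matrix $\mu_1\in\R^{n\times n}$ is universally well-posed if and only if all its eigenvalues lie in $\Sigma$. If it has a non-real eigenvalue outside $\Sigma$, then both of the following hold.
\begin{itemize}
\item[(a)] There is a switching market in which, for each $\mu_2$, no equilibrium exists unless $x_0$ lies in an affine subspace of codimension two.
\item[(b)] There is a switching market in which, for each $(x_0,\mu_2)$, the set of equilibria is either empty or an infinite-dimensional affine space. It is nonempty for $x_0=\mu_2=0$, and for all $(x_0,\mu_2)$ if $n=2$.
\end{itemize}
\end{theorem}
\pf Sufficiency is Theorem \ref{suff}. Suppose that $\mu_1$ has a non-real eigenvalue $\lambda\notin\Sigma$. We may take $\lambda\in\HH$. On $[1,T]$ use the market of Proposition \ref{sing}.

(a) Put $\theta=1$ on $[0,1)$. Choose $\ell\in\CC^n\setminus\{0\}$ with $\ell'\mu_1=\lambda\ell'$. For any equilibrium, the processes
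$$\tilde X=\ell'(X+\mu_2/\lambda),\qquad\tilde Y=\ell'(Y+\mu_2/\lambda)$$
solve (\ref{scalar}) with $g=0$. By (\ref{ratio}), $\tilde Y_t=\lambda\tilde X_t/w_t$ for $t>1$, so $\tilde Y_1=0$. The martingale $\tilde Y$ therefore vanishes on $[0,1]$, and so does its integrand $\lambda\tilde X$. Thus $\ell'(\lambda x_0+\mu_2)=0$. These are two independent real conditions, since $\re\ell$ and $\im\ell$ are linearly independent.

(b) Put $\theta=0$ on $[0,1)$. Let $\eta$ be a bounded complex $\cF_1$-measurable variable. Define $(X_t,Y_t)=(\E_t\eta,0)$ on $[0,1]$ and $(X,Y)=\eta(\hat X,\hat Y)$ on $[1,T]$. This solves (\ref{scalar}) with $g=0$ and $x=\E\eta$. Let $e\ne0$ satisfy $\mu_1e=\lambda e$. Then $\re(Xe)$ is an equilibrium wealth for $\mu_2=0$ and $x_0=\re(xe)$.

The map $x\mapsto\re(xe)$ is injective. So the variables $\eta$ with mean zero give an infinite-dimensional space of equilibria for $x_0=\mu_2=0$. By linearity, its elements can be added to an equilibrium for any other data. If $n=2$, the map is onto $\R^2$, so every $x_0$ is attained. In that case $\mu_1$ is invertible, and the shift $X\mapsto X+\mu_1^{-1}\mu_2$ removes $\mu_2$.

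Finally, suppose that $\mu_1$ has a real eigenvalue $\lambda\notin\Sigma$, so that $\lambda<0$. Take $r=0$, $\theta=1$ and $T=1-1/\lambda$. Then $w_t=1/(1-t)$ has property (i) of Proposition \ref{sing}. As in (a), no equilibrium exists unless $\ell'(\lambda x_0+\mu_2)=0$.
\eof

\begin{corollary}\label{cor}
A matrix with a non-real eigenvalue of modulus at least $\mu^*$ is never universally well-posed. For $n\ge2$ and $\mu>0$, all matrices in some neighbourhood of $\mu I$ are universally well-posed if and only if $\mu<\mu^*$.
\end{corollary}
\pf Combine Theorem \ref{main} with Propositions \ref{inner} and \ref{outer}. If $\mu\ge\mu^*$, there are real matrices arbitrarily close to $\mu I$ with eigenvalues $\mu\pm i\varepsilon$.
\eof

For example, let three investors sit in a circle, and let the risk tolerance of investor $j$ be $\mu x_j+\varepsilon x_{j+1}$. The eigenvalues are $\mu+\varepsilon$ and $\mu+\varepsilon e^{\pm2\pi i/3}$. For all small $\varepsilon>0$, this matrix is universally well-posed if $0<\mu<\mu^*$, and it is not if $\mu>\mu^*$.

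\section{Sensitivity of the Equilibrium When State is One-dimensional}\label{sec-one}

Let $n=1$, $\mu_1=\mu>0$, $\mu_2=0$ and $x_0>0$. Every market then has a unique equilibrium wealth $X^\mu$. We study the elasticity
$$
\El(\mu)=\frac{\partial\log\E[X^\mu_T]}{\partial\log\mu}.
$$
Let $(w,z)$ be the bounded solution of (\ref{ric}) with $\lambda=\mu$, and define
\begin{equation}\label{Gam}
d\Gamma=\Gamma\big[(\theta'z-r-2w|\theta|^2)dt+(w-1)\theta'dW\big],\qquad\Gamma_0=1 .
\end{equation}

\begin{lemma}\label{der}
The elasticity exists, and $\El(\mu)=1-\mu\,\E[\Gamma_T]/w_0<1$.
\end{lemma}
\pf By (\ref{ratio}), $\E X_T^\mu=\mu x_0/w_0$. So it suffices to show that $\partial_\mu w_0=\E\Gamma_T$. Let $\tilde w$ correspond to $\tilde\mu\in(0,\mu+1)$. Then
$$w_t-\tilde w_t=(\mu-\tilde\mu)\,\E_t[\tilde\Gamma_T/\tilde\Gamma_t],$$
where $\tilde\Gamma$ has the coefficients (\ref{diff}). As $0<\tilde w\le\mu+1$, the processes $\tilde\Gamma^{\pm1}$ are bounded in each $\cS^p$, uniformly in $\tilde\mu$. Hence $\sup_t\E|w_t-\tilde w_t|^2\to0$ as $\tilde\mu\to\mu$. It follows that $\tilde\Gamma_T\to\Gamma_T$ in probability, and then in $L^1$.
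\eof

\begin{theorem}\label{sens}
The infimum of $\El(\mu)$ over all markets equals its infimum over switching markets, and is given by
$$
\inf\El(\mu)=\left\{\begin{array}{ll}
\displaystyle1-\exp\int_0^\mu\frac{F(x)}xdx,&0<\mu<\mu^*,\\[2mm]
-\infty,&\mu\ge\mu^* .
\end{array}\right.
$$
If $\mu>\mu^*$, there is $c>0$ such that, for every sufficiently large $T$, some switching market with horizon $T$ has $\El(\mu)\le-e^{cT}$.
\end{theorem}
\pf While $0<w<\mu^*$, It\^o's formula and (\ref{f}) show that the drift of $\Gamma f(w)$ is
\begin{equation}\label{drift}
\begin{array}{l}
\Gamma\big[\frac12f''|z|^2+f\theta'z-(2wf-w^2f')|\theta|^2+r(wf'-f)\big]\\[2mm]
\qquad\displaystyle=-\Gamma f\Big[\frac{|z-Z\theta|^2}{2Z}+rF\Big]\le0,
\end{array}
\end{equation}
where $f$, $F$ and $Z$ are evaluated at $w$. If $\mu<\mu^*$, then $0<w\le\mu$, so $\Gamma f(w)$ is a supermartingale. Hence $f(\mu)\E\Gamma_T\le f(w_0)\le w_0$. This gives $\El(\mu)\ge1-\mu/f(\mu)$, which is the stated value.

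For the converse we join blocks. A {\it block from $a$ to $b$} is a switching market with a bounded solution whose initial and terminal values are the constants $a$ and $b$. Its {\it gain} is $\E\Gamma_T$. Gains multiply when blocks are joined, because the Brownian increments are independent. For $0<a<b$, the choice $\theta=1$, $z=0$ gives a deterministic block of length less than $1/a$ and gain $\exp(-2\int w\,dt)=a^2/b^2$.

Let $0<a_0<a<b<\mu^*$. Start at $a$ and run the equation forward with $\theta=1$ and $z=Z(w)$, up to the minimum $\tau$ of a constant $N$ and the exit time from $(a_0,b)$. Then use $\theta=1$, $z=0$ until $w=b$, and $\theta=z=0$ afterwards. This is a block from $a$ to $b$ of length $N+1/a_0$.

By (\ref{drift}), the process $\Gamma f(w)/f(a)$ stopped at $\tau$ is a stochastic exponential with the bounded integrand $w-1+Zf'/f$. It defines a probability $\hat{\mathbb P}$, with a Brownian motion $\hat W$, under which
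$$
dw=(w^2+Z^2f'/f)dt+Z\,d\hat W\qquad\mbox{on }[0,\tau].
$$
The gain of the block is at least
$$
\E[\Gamma_\tau;\,w_\tau=b]=\frac{f(a)}{f(b)}\,\hat{\mathbb P}(w_\tau=b).
$$
This diffusion has scale density $f(x)^{-2}\exp(-\int_0^x2s^2Z(s)^{-2}ds)$, which is not integrable at $0$. So $\hat{\mathbb P}(w_\tau=b)\to1$ when first $N\to\infty$ and then $a_0\to0$. Thus there are blocks from $a$ to $b$ whose gain is at least any prescribed number below $f(a)/f(b)$.

If $\mu<\mu^*$, take $b=\mu$ and let $a\downarrow0$. Since $f(a)/a\to1$, Lemma \ref{der} shows that the lower bound is sharp. If $\mu\ge\mu^*$, take $a=1$ and append the deterministic block from $b$ to $\mu$. Since $f(b)\to0$ as $b\uparrow\mu^*$, the gains are unbounded.

Finally let $\mu>\mu^*$, and put $\gamma=(\mu-\mu^*)/(\mu-1)$. Fix a block from $1$ to $\mu^*$ with gain at least $2/\gamma$. Follow it by a unit period with $\theta=0$, in which $w$ is a martingale driven by the new increments, ending at $1$ with probability $\gamma$ and at $\mu$ otherwise. In this period $\Gamma$ is constant. If $w$ ends at $\mu$, set $\theta=0$ from then on. If it ends at $1$, repeat. After $N$ rounds, finish with the deterministic block from $1$ to $\mu$.

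The paths that return to $1$ in every round contribute at least $2^N\mu^{-2}$ to $\E\Gamma_T$. The horizon is at most $CN+1$, and it can be lengthened by a period with $\theta=0$. As $w_0=1$, Lemma \ref{der} gives the last assertion.
\eof

\section{Concluding Remarks}\label{sec-concl}

The uniqueness theorem of \cite{HJZ} holds for every $\mu_1\ge0$, but it covers two different regimes. For $0<\mu_1<\mu^*$ it tolerates weak interaction among investors, and the elasticity of the expected terminal wealth is bounded over all markets. From $\mu^*$ on, both properties fail. The failure under weak interaction is caused by the randomness of the risk premium.

Our counterexamples are path-dependent markets built for the purpose, and we make no claim about particular factor models. The assumption $r\ge0$ enters the a priori bounds for $w$ and the inequality (\ref{drift}); negative and random interest rates are not covered. We do not know a closed form for $\mu^*$.

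\appendix
\section{Derivation of (\ref{psi})}

Let $\Pi$ be the nearest-point projection onto $K$, so that $\nabla\Psi(w)=w-\Pi(w)$. On $K$ we have $D\Psi=0$, and (\ref{psi}) follows from convexity. For $w\notin K$ put
$$
p=\Pi(w),\quad\delta=|w-p|,\quad\nu=(w-p)/\delta,\quad y=\im p,\quad P=\re(\bar\nu p^2).
$$
At almost every such $w$, the derivative $D\Pi=I-D^2\Psi$ exists and is symmetric, with eigenvalues in $[0,1]$. It annihilates $\nu$, so $D\Pi[i\nu]=a\,i\nu$ for some $a\in[0,1]$. We claim that
\begin{equation}\label{app}
P\ge0,\qquad a\delta y^2\le2(1-a)P .
\end{equation}

If $y=0$, then $p\ge0$. Also $\re(\bar\nu p)\ge0$, because $0\in K$. So $P\ge0$ and (\ref{app}) holds.

Let $y>0$. By (\ref{curv}) and one-sided limits, $P\ge0$ for the two extreme normals at $p$. Every normal at $p$ is a nonnegative combination of these, so $P\ge0$. This settles the case $a=0$. Suppose $a>0$, and move $w$ to $w+hi\nu$. The projection covers a boundary arc of length at least $ah+o(h)$, and the normal varies within an angle $(1-a)h/\delta+o(h)$. Since $\psi$ is monotone, this angle bounds the integral of $\kappa$ over the arc. Integrating (\ref{curv}) over the arc gives
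$$
(y^2+o(1))(ah+o(h))\le2(P+o(1))\big((1-a)h/\delta+o(h)\big),
$$
and (\ref{app}) follows as $h\downarrow0$.

Write $\zeta=(\gamma+is)\nu$ with real $\gamma$ and $s$. The left side of (\ref{psi}) equals
$$
\tfrac12\gamma^2+\delta\gamma\re(1-w)+\tfrac12(1-a)s^2+\delta s\im w+\delta\re(\bar\nu w^2).
$$
The first two terms add up to at least $-C\delta^2$. Replacing $w$ by $p$ in the last two terms costs at most $C\delta^2(1+|s|)$. Finally,
$$
\tfrac12(1-a)s^2+\delta ys+\delta P+\tfrac12\delta^2y^2\ge0\qquad\mbox{for all }s,
$$
because the outer coefficients are nonnegative and the discriminant is $\delta[a\delta y^2-2(1-a)P]\le0$. Since $\Psi=\delta^2/2$, this proves (\ref{psi}).

\section{Proof of Lemma \ref{F}}

A continuous solution of (\ref{ode}) is a fixed point of
$$
F\mapsto\frac1x\int_0^x\Big[F(s)^2+\frac s{2(1+F(s))}\Big]ds,
$$
and so it is positive and small for small $x>0$. For small $\varepsilon$, this map is a contraction on the continuous functions $[0,\varepsilon]\to[0,1/8]$ that vanish at $0$. This gives local existence and uniqueness, and for $x>0$ the equation is regular.

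The fixed point satisfies $\sup_{[0,x]}F\le\frac18\sup_{[0,x]}F+x/4$. Hence $F=O(x)$, and then $F=x/4+O(x^2)$. From
$$
xF'=F^2-F+\frac x{2(1+F)}
$$
we get $F'(0+)=1/4$. At a first zero of $F'$ we would have $xF''=1/(2(1+F))>0$, which is impossible. So $F'>0$.

Suppose that $F$ exists on $[0,\infty)$. It cannot be bounded, since $(xF)'\ge x/(2(1+F))$. Once $F\ge2$, we have $(-1/F)'\ge1/(2x)$, which contradicts $-1/F<0$. So $\mu^*<\infty$, and $F(\mu^*-)=\infty$ by monotonicity.

Finally let $g=x(F-x/4)$. As long as $F\le1$,
$$
g'=F\Big(F-\frac x{2(1+F)}\Big)\le\frac Fx\,g .
$$
Since $F/x$ is bounded there and $g(0)=0$, Gronwall's inequality gives $g\le0$. In particular $F$ does not reach $1$ before $x=4$, so $\mu^*>4$.

\end{document}
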